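# Sparse Sums of Squares Relaxations versus the Dense Relaxation of Order Two: Lower Bounds and Undecidability for Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic optimization problem (QOP) with chordal sparsity, the sparse and dense sums of squares relaxations of order 1 give the same bound. We construct three families of QOPs that separate the sparse relaxations from the dense relaxation of order 2. That dense relaxation is exact on all three, with bounds on variables written as quadratic inequalities.

1. There are box constrained QOPs with $n$ variables and cliques of size 7 for which no relaxation using blocks of fewer than $(n-2)/5$ variables is exact at any order, however the blocks are chosen. On open sets of nearby problems with a unique minimizer, the order needed is exponential in the bit length of the coefficients.
2. There are box constrained QOPs with a fixed Hessian matrix and three maximal cliques for which it is undecidable whether the sparse hierarchy on these cliques is ever exact. The first exact order has no computable bound.
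3. There are maxcut problems with cliques of size at most $d+10$ for which the sparse relaxation on these cliques needs order greater than $d/8$. This is optimal up to a constant factor.

The lower bounds allow arbitrary nonnegative polynomials in each block. They concern certificates in the original variables and without denominators.

**Key words.** Polynomial optimization problem, correlative sparsity, sums of squares relaxation, finite convergence, undecidability, maxcut problem

## 1 Introduction

The dense sums of squares (SOS) relaxation [9] of a polynomial optimization problem grows quickly with the number of variables. Waki, Kim, Kojima and Muramatsu [21] proposed to replace its large semidefinite constraint by many small ones. They form the *correlative sparsity pattern* (csp) graph, which joins variables that interact, and use one SOS polynomial for each maximal clique of a chordal extension.

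Their paper also asks how much is lost by this replacement. For QOPs and order 1 they proved that nothing is lost [21, Section 4.5]. For higher orders they had no guarantee, but they observed small differences. In their maxcut experiments the sparse and dense bounds of order 2 agreed to nine digits.

Later work has mostly compared the sparse bound with the optimal value. Convergence on compact sets was proved in [10, 5], and polynomial rates in [8]. Criteria for finite convergence are given in [4, 16]. The closest results to ours are the examples of Nie and Demmel [15] and of Nie, Qu, Tang and Zhang [16, Example 6.7], in which the dense relaxation is exact and the sparse one is not. These examples concern one prescribed family of cliques. They leave open whether somewhat larger blocks always remove the loss, and whether the loss can be recognized in advance.

On the complexity side, deciding finite convergence of the dense hierarchy is NP-hard [19], while its exact order has an explicit bound under the classical optimality conditions [6]. The hardness and extension complexity results in [2, 3] limit what sparsity can achieve, but they do not compare it with a dense relaxation of low order.

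We make this comparison for QOPs at order 2, the first case not settled in [21]. All our problems are solved exactly by the dense relaxation of order 2, where each interval constraint is written as one quadratic inequality.

*Larger blocks do not remove the loss.* Theorem 4.1 gives box constrained QOPs with cliques of size 7 for which every exact certificate has a term involving at least $(n-2)/5$ variables. The blocks may overlap arbitrarily, and their number and the degree are unrestricted. A quantitative version holds on open sets of problems with a unique minimizer.

*The loss cannot be predicted.* Theorem 5.1 gives box constrained QOPs that share one Hessian matrix and have three maximal cliques. The sparse hierarchy on these cliques is exact at some order if and only if a given program halts, and that order is at least the running time. These problems have infinitely many minimizers.

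*The agreement observed for maxcut fails in general.* Theorem 6.1 gives graphs for which the sparse relaxation needs an order proportional to the clique size. At an order equal to the clique size it is exact for every graph.

The first and third constructions hide a square of the form $(1-\sum_i y_i)^2$ in a sparse objective function. In the second, the polynomials passed between cliques must contain an algebraic invariant of a program.

Several ingredients are borrowed. We describe unions of polytopes by vertex weights, as in disjunctive programming [1]. Polynomials passed between cliques are the basis of [5, 16]. Simulation of machines by piecewise affine maps is classical [7], as is the undecidability of invariants of affine programs with equality tests [14]. Section 6 uses the standard relation between linear codes and orthogonal arrays [11].

Section 2 defines the relaxations. Section 3 studies a quadratic penalty function for a union of polytopes. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses their scope.

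## 2 Preliminaries

### 2.1 Dense and sparse relaxations

Let $f$ be a quadratic polynomial and $l_i<u_i$. We consider

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)=(x_i-l_i)(u_i-x_i)\ge 0\quad(i=1,\dots,n). \tag{1}$$

Let $B$ be the feasible box and $\zeta^*$ the optimal value. The csp graph joins $i\ne j$ when $x_ix_j$ occurs in $f$.

For a set $C$ of variables, let $\mathcal M_\omega(C)$ consist of the polynomials $\sigma_0+\sum_{i\in C}\sigma_ig_i$, where the $\sigma_i$ are SOS polynomials in the variables of $C$ and every term has degree at most $2\omega$. Put $\mathcal M(C)=\bigcup_\omega\mathcal M_\omega(C)$. We omit $C$ when it contains all variables. Let $\mathcal N_\omega(C)$ be the cone of all polynomials of degree at most $2\omega$ in the variables of $C$ that are nonnegative on $B$.

For any family $\mathcal C$ of sets of variables, called *blocks*, define

$$\zeta_\omega(\mathcal C)=\sup\Big\{\zeta: f-\zeta\in\sum_{C\in\mathcal C}\mathcal M_\omega(C)\Big\},\qquad 
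\zeta^+_\omega(\mathcal C)=\sup\Big\{\zeta: f-\zeta\in\sum_{C\in\mathcal C}\mathcal N_\omega(C)\Big\}.$$

Then $\zeta_\omega(\mathcal C)\le\zeta_\omega^+(\mathcal C)\le\zeta^*$. A relaxation is *exact* if its value is $\zeta^*$.

One block containing all variables gives the dense relaxation of order $\omega$. The maximal cliques of a chordal extension give the sparse relaxation of [21], with multipliers supported on cliques as in [10]. The value $\zeta^+_\omega(\mathcal C)$ also bounds the variants that use smaller multiplier supports or products of constraints within a block.

If $\zeta_\omega^+(\mathcal C)$ is finite, it is attained. Indeed, each summand lies between $0$ and $f-\zeta$ on $B$, so a maximizing sequence of decompositions has a convergent subsequence.

### 2.2 Representation theorems

We use two known results. Let $h$ be a polynomial in the variables of $C$, considered on the box of those variables.

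**(P)** If $h$ is positive on the box, then $h\in\mathcal M(C)$ [17].

**(H)** If $h$ is nonnegative on the box and has finitely many zeros there, each in the interior and with positive definite Hessian matrix, then $h\in\mathcal M(C)$ ([18], [12, Theorem 9.5.3]).

### 2.3 Calculations at order 2

Write $h\preceq h'$ if $h'-h\in\mathcal M_2$. The letter $c$ denotes positive constants that may change from line to line.

An element of $\mathcal M_1$ times the square of an affine function lies in $\mathcal M_2$. If a variable $w$ ranges over $[0,1]$, then $w=w^2+w(1-w)$ and likewise $1-w$ lie in $\mathcal M_1$. For every affine $\ell$ there is a $c$ with $c-\ell^2\in\mathcal M_1$.

Fix $P\succeq0$. We call a polynomial $\varphi$ of degree at most 2 *small* (relative to $P$) if $\varphi^2\preceq cP$ for some $c$. The following rules hold.

**(S1)** Linear combinations of small polynomials are small. If $\varphi,\varphi'$ are small, then $\pm\varphi\varphi'\preceq cP$.

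**(S2)** A small affine function times any affine function is small.

The first follows from $(\varphi\pm\varphi')^2\succeq0$, and the second from $(c-\ell^2)\varphi^2\succeq0$.

## 3 A quadratic penalty function for a union of polytopes

### 3.1 Definition and certificates of order 2

Let $z=(z_1,\dots,z_d)$ range over a box containing polytopes $\Pi_1,\dots,\Pi_m$. For each $k$ and each vertex $v$ of $\Pi_k$, introduce a variable $w_{kv}\in[0,1]$, called a *weight*. Let $\nu$ be the number of weights. Put

$$Y_k=\sum_v w_{kv},\qquad e=\sum_kY_k-1,\qquad r=z-\sum_{k,v}w_{kv}\,v,$$

and define the *penalty function*

$$P=m\nu\,e^2+\|r\|^2+\sum_{k\ne l}Y_kY_l,$$

where the last sum runs over ordered pairs.

Every $z\in\Pi_k$ has a *lift* at which $P=0$: take convex coefficients of $z$ as the weights of $\Pi_k$, and set the other weights to zero. For an affine function $\ell(z)=\ell_0+\ell_1^Tz$ we have the identity

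$$\ell(z)=\sum_{k,v}w_{kv}\,\ell(v)-\ell_0e+\ell_1^Tr. \tag{2}$$

**Lemma 3.1.** *We have $P\succeq0$ and $w_{kv}(1-Y_k)^2\preceq4P$. The following polynomials are small relative to $P$:*

*(a) $e$ and the components of $r$;*

*(b) $w_{lv}Y_k$ for $l\ne k$, and $w_{kv}(1-Y_k)$;*

*(c) $Y_k\,\ell(z)$, for every affine $\ell$ that vanishes on $\Pi_k$.*

*All the certificates involve only $z$ and the weights.*

*Proof:* Let $\bar Y_k=\sum_{l\ne k}Y_l$, and put

$$S=\sum_kY_k\bar Y_k,\qquad A=\sum_k\big(Y_k\bar Y_k^2+\bar Y_kY_k^2\big)=S(1+e).$$

The polynomial $A$ is the sum of the terms $w_{kv}\bar Y_k^2$ and $w_{lv}Y_k^2$ $(l\neq k)$, each of which lies in $\mathcal M_2$. Since

$$\nu Y_k-Y_k^2=\nu\sum_vw_{kv}(1-w_{kv})+\Big(\nu\sum_vw_{kv}^2-Y_k^2\Big)\in\mathcal M_1,$$

we get $S^2\preceq m\sum_kY_k^2\bar Y_k^2\preceq m\nu A$. Hence $2Se\preceq S^2/(m\nu)+m\nu e^2\preceq A+m\nu e^2$. As $P=A-Se+m\nu e^2+\|r\|^2$, it follows that

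$$2P\succeq A+e^2+\|r\|^2 .$$

This proves $P\succeq0$ and (a).

For $l\ne k$ we have $(w_{lv}Y_k)^2\preceq w_{lv}Y_k^2\preceq2P$. The identity $1-Y_k=\bar Y_k-e$ and rules (S1) and (S2) give the rest of (b). The same identity gives $w_{kv}(1-Y_k)^2\preceq2w_{kv}\bar Y_k^2+2e^2\preceq4P$. For (c), multiply (2) by $Y_k$ and note that the weights of $\Pi_k$ have coefficient zero. ∎

### 3.2 Combining certificates on the polytopes

Let $C$ consist of $z$ and the weights. For each $k$, fix an affine map $\Lambda_k(z)$ that vanishes on $\Pi_k$. It will be important that the constant in the next lemma does not depend on the degree of $h$.

**Lemma 3.2.** *There is a constant $c$, depending only on the box, the polytopes and the maps $\Lambda_k$, with the following property. Let $h(z)$ be a polynomial and $L>0$. If $|h|\le L$ on the box and $h+L\|\Lambda_k\|^2\in\mathcal M(C)$ for every $k$, then $h+cLP\in\mathcal M(C)$.*

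*Proof:* The polynomial $\varphi=\sum_kY_k^2-1=e-\sum_kY_k(1-Y_k)$ is small. With $\psi=1-\varphi/2$ we have $\sum_k(\psi Y_k)^2=1-\varphi^2(3-\varphi)/4$. Therefore

$$h=\sum_k(\psi Y_k)^2\big(h+L\|\Lambda_k\|^2\big)-L\psi^2\sum_k\|Y_k\Lambda_k\|^2+\varphi^2\,\frac{(3-\varphi)h}{4}.$$

Choose $c'$ larger than $\psi^2$ and $|3-\varphi|/4$ on the box. By (P), both $c'-\psi^2$ and $c'L+(3-\varphi)h/4$ lie in $\mathcal M(C)$. Hence

$$h+c'L\Big(\varphi^2+\sum_k\|Y_k\Lambda_k\|^2\Big)\in\mathcal M(C).$$

By Lemma 3.1, the expression in parentheses is a sum of squares of small polynomials that do not depend on $h$. ∎

## 4 Relaxations with arbitrary blocks

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For all integers $p\ge2$ and $\omega_0\ge1$ there is a QOP (1) on $[0,1]^n$, $n=5p+2$, whose csp graph has a chordal extension with $p$ maximal cliques of size 7. Its objective function is a sum of one quadratic for each clique, with absolutely bounded rational coefficients of $O(\log(p\omega_0))$ bits. Moreover:*

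*(a) The dense relaxation of order 2 is exact.*

*(b) For every family $\mathcal C$ of blocks with fewer than $p$ variables each, and every $\omega$,*
$$\zeta^*-\zeta_\omega^+(\mathcal C)\ge c_0\,(p\omega_0)^{-4}\,3^{-\omega/\omega_0}.$$

*(c) Among the quadratics supported on the same cliques there is an open set, containing a member with coefficients of $O(\log(p\omega_0))$ bits, on which the following holds. The minimizer is unique and is a vertex of the box satisfying strict complementarity. The dense relaxation of order 2 is exact. For all $\mathcal C$ as in (b) and all $\omega\le\omega_0$, we have $\zeta^*-\zeta^+_\omega(\mathcal C)\ge c_0(p\omega_0)^{-4}/6$.*

Taking $\omega_0=2^n$ in (c) gives problems of polynomial input length for which blocks of size $o(n)$ require order greater than $2^n$.

### 4.1 Construction

Let $z\in[0,1]^2$, $\tau=1/(16\omega_0^2)$ and $\Delta=\tau/p$. For $i=1,\dots,p$, let $P_i$ be the penalty function of the following two polytopes:

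- the segment $\{t\,(1,i/p):\tau\le t\le1\}$;
- the triangle with vertices $(0,0)$, $(1,0)$, $(1,1)$.

The functions $P_i$ share $z$, and each has its own five weights, which we call *group $i$*. Let $X_i$ be the sum of the two segment weights in group $i$. For a number $\delta>0$ chosen below, put

$$f=\sum_{i=1}^pP_i+\delta\Big(1-\sum_{i=1}^pX_i(2-X_i)\Big). \tag{3}$$

The cliques consist of $z_1,z_2$ and one group.

### 4.2 The dense relaxation

**Lemma 4.2.** *There is an absolute integer constant $c_1\ge1$ such that $\Delta^2X_iX_j\preceq c_1(P_i+P_j)$ for $i\ne j$.*

*Proof:* Let $i>j$, and write $X=X_i$, $X'=X_j$ and $P=P_i+P_j$. Smallness is relative to $P$. All polynomials below involve at most 12 variables and have absolutely bounded coefficients, so all constants are absolute.

The function $\ell(z)=z_2-(j/p)z_1$ vanishes on segment $j$ and is at least $\Delta$ on segment $i$. Apply (2) to $\ell-\Delta$ in group $i$ and to $-\ell$ in group $j$, and add. This gives

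$$\Delta+U+D+D'=\rho. \tag{4}$$

Here $U$ is a nonnegative combination of the segment weights of group $i$. The terms $D$ and $D'$ are combinations of the triangle weights of groups $i$ and $j$, and $\rho$ is a small affine function.

Put $q=XX'$, $s=X+X'-1$, $b=X(1-X)$ and $b'=X'(1-X')$. Then

$$Xs=q-b,\qquad X's=q-b',\qquad qs=q^2-bb'.$$

Multiplying (4) by $qs$ and using these identities, we obtain

$$\Delta q^2=\Delta bb'+q(s\rho)-(XD)(q-b')-(X'D')(q-b)+\big((1-X)U\big)(q-b')-UX's .$$

By Lemma 3.1 and (S2), the polynomials $b$, $b'$, $s\rho$, $XD$, $X'D'$ and $(1-X)U$ are small. Lemma 3.1 also gives

$$UX's=U\Big(X'-\frac{1-X}2\Big)^2-\frac{U(1-X)^2}{4}\succeq-cP .$$

Thus $\Delta q^2\preceq q\varphi+cP$ for a small $\varphi$. Multiply by $2\Delta$ and use $2\Delta q\varphi\preceq\Delta^2q^2+\varphi^2$. Since $\Delta\le1$, this yields $\Delta^2q^2\preceq cP$. Finally,

$$q=X(1-X)^2+X'(1-X')^2+3(q^2-bb')-(X+X')s^2\preceq3q^2+cP,$$

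and the lemma follows. ∎

Set $\delta=\Delta^2/(2c_1p)$. Rewriting (3) and applying Lemma 4.2 gives

$$f=\delta\Big(1-\sum_iX_i\Big)^2+\sum_iP_i-2\delta\sum_{i<j}X_iX_j\succeq0 .$$

For each $j$ and $t\in[\tau,1]$, let $x^j(t)$ be the point at which $z=t(1,j/p)$, group $j$ is the lift of $z$ in its segment, and every other group is the lift of $z$ in the triangle. Then $f(x^j(t))=0$. Hence $\zeta^*=0$, and (a) is proved.

### 4.3 The sparse relaxations

We treat (b) and (c) together. Let $h$ be a quadratic with $0\le h\le\eta$ on the box. Suppose that

$$f+h+\varepsilon=\sum_{C\in\mathcal C}F_C,\qquad F_C\in\mathcal N_\omega(C).$$

A block with fewer than $p$ variables misses some group entirely. Collecting terms, we can write the right side as $\sum_{j=1}^pG_j$, where $G_j$ is nonnegative on the box and does not involve group $j$.

The map $t\mapsto x^j(t)$ is affine, and we extend it to all real $t$. The univariate polynomial $G_j(x^j(t))$ has degree at most $2\omega$, and its values on $[\tau,1]$ lie in $[0,\varepsilon+\eta]$. The extremal property of the Chebyshev polynomial $T_{2\omega}$ gives

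$$G_j(x^j(0))\le(\varepsilon+\eta)\,T_{2\omega}\Big(\frac{1+\tau}{1-\tau}\Big)\le(\varepsilon+\eta)\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^{2\omega}\le(\varepsilon+\eta)\,3^{\omega/\omega_0}.$$

The last step uses $\ln\frac{1+y}{1-y}\le\frac{32}{15}y$ for $0\le y\le\frac14$, and $\frac{16}{15}<\ln3$.

Let $x^\circ$ be the point at which $z=0$ and every group is the lift of $z$ in the triangle. Then $f(x^\circ)=\delta$. The points $x^\circ$ and $x^j(0)$ differ only in group $j$, so $G_j(x^\circ)=G_j(x^j(0))$. When $\varepsilon\ge0$, summing over $j$ gives

$$\delta\le p\,(\varepsilon+\eta)\,3^{\omega/\omega_0}. \tag{5}$$

Now $\delta/p=c_0(p\omega_0)^{-4}$ with $c_0=1/(512c_1)$. Taking $h=0$ and $\eta=0$ proves (b).

For (c), observe that $x^*=x^p(1)$ is a vertex of the box. Let $y_i=x_i$ if $x_i^*=0$, and $y_i=1-x_i$ otherwise. Consider

$$h=\beta^Ty+y^TQy=\sum_i\beta_i\,y_i(1-y_i)+y^T(\operatorname{diag}\beta+Q)\,y,$$

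where $\beta>0$, the matrix $Q$ is supported on the cliques, $\operatorname{diag}\beta+Q$ is positive definite, and $\max_Bh<\delta/(6p)$. The functions $f+h+\text{constant}$ form an open set. It contains the member with $Q=0$ and $\beta_i=\delta/(7pn)$.

We have $h\in\mathcal M_1$, and $x^*$ is its only zero in the box. Hence $f+h\in\mathcal M_2$, and $x^*$ is its unique minimizer, with value 0. The inward partial derivatives there are at least $\beta_i>0$. Inequality (5) with $\omega\le\omega_0$ gives $\varepsilon\ge\delta/(6p)$. This completes the proof of Theorem 4.1. ∎

## 5 The exact order of the sparse relaxation

A *counter machine* has states $1,\dots,s$ and finitely many counters holding nonnegative integers. Each state has one of three instructions:

- halt;
- increment a specified counter and move to a specified state;
- test a specified counter, moving to one state if it is zero, and otherwise decrementing it and moving to another.

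On input $k$ the machine starts in state 1, with $k$ in the first counter and zero in the others. Every recursively enumerable set is the set of inputs on which some counter machine halts [13].

**Theorem 5.1.** *For every counter machine there are a box and a quadratic $f_0$, both rational, and a variable $\mu$ such that the QOPs (1) with objective functions*
$$f^{(k)}=f_0+12(\mu-2^{-k})^2\qquad(k=0,1,2,\dots)$$
*have the following properties. Their common csp graph is chordal, and its family $\mathcal C$ of maximal cliques has three members. For every $k$:*

*(a) $\zeta^*=0$, and the dense relaxation of order 2 is exact.*

*(b) If $\zeta^+_\omega(\mathcal C)=\zeta^*$, then the machine halts on input $k$ within $\omega-2$ steps.*

*(c) If the machine halts on input $k$, then $\zeta_\omega(\mathcal C)=\zeta^*$ for some $\omega$.*

**Corollary 5.2.** *There is a computable family of box constrained QOPs with a fixed box, a fixed Hessian matrix, a chordal csp graph with three maximal cliques, and an exact dense relaxation of order 2, for which it is undecidable whether the sparse hierarchy on these cliques is exact at some order. No computable function of the data bounds the first exact order in the cases where it exists.*

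*Proof:* Take a machine whose halting set is undecidable. By (b) and (c), exactness at some order is equivalent to halting. By (b), a computable bound on the order would bound the running time and so decide halting. ∎

### 5.1 Encoding the machine

Suppose that there are $J$ counters. If at time $t$ the state is $q$ and the counters hold $n_1,\dots,n_J$, put

$$a(t)=(q,\,2^{-n_1},\dots,2^{-n_J},\,2^{-t}).$$

Thus $a(0)=\bar a(\lambda)$, where $\lambda=2^{-k}$ and $\bar a(\mu)=(1,\mu,1,\dots,1)$. Index the coordinates by $0,\dots,J+1$, and let $\mathbf e$ be the last unit vector. Define

$$A=[-1,s+1]\times[-\tfrac32,\tfrac32]^{J+1},\qquad O=\{a(t),\ 2^{-t}\mathbf e:\ t\text{ is a time of the run}\}.$$

The set $O$ lies in the interior of $A$ and has distance at least 1 from $-\mathbf e$. It is finite exactly when the machine halts.

A *rule* is a pair $(E,\Phi)$ of an affine subspace and an affine map. We use the following rules.

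- For a state $q$ that increments counter $j$: $E=\{a_0=q\}$, and $\Phi$ halves $a_j$.
- For the zero branch of a state $q$ that tests counter $j$: $E=\{a_0=q,\ a_j=1\}$, and $\Phi$ keeps $a_j$.
- For the other branch of that state: $E=\{a_0=q\}$, and $\Phi$ doubles $a_j$.
- One projection rule: $E=\mathbb R^{J+2}$ and $\Phi(a)=a_{J+1}\mathbf e$.

In the first three cases $\Phi$ also replaces $a_0$ by the next state, halves $a_{J+1}$ and keeps the remaining coordinates.

The rules do not depend on $k$, and every $\Phi$ is 2-Lipschitz. Every point of $O$ is reached from $a(0)$ by steps $o\mapsto\Phi(o)$ with $o\in E$ that stay in $O$. Furthermore, for every rule and every $o\in O$,

$$\Phi(o)\in O,\quad\text{or}\quad\operatorname{dist}(o,E)\ge\tfrac12,\quad\text{or}\quad\operatorname{dist}(\Phi(o),A)\ge\tfrac12. \tag{6}$$

The second case covers a wrong state and a zero branch applied to a positive counter. The third covers the decrement of a zero counter, which produces the coordinate 2.

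### 5.2 Construction

Fix an integer $R\ge\operatorname{diam}A$ and put $\gamma=1/(16R)$. Take variables $a^1,a^2\in A$ and $\xi_1,\eta_1,\xi_2,\eta_2,\chi,\mu\in[-1,1]$. For $i\in\{1,2\}$ write $i'=3-i$.

For $i=1,2$, let $P_i$ be the penalty function, in $z=(a^i,\xi_i,\eta_i)$, of the two polytopes cut from the box by $\xi_i=\eta_i$ and by $\xi_i=-\eta_i$.

Let $P_0$ be the penalty function, in all the variables listed above, of the polytopes cut from the box by the following systems. Each system is taken for $i=1$ and $i=2$, and (I) is taken for every rule.

$$\begin{array}{lll}
\text{(I)}& a^i\in E,\ \ a^{i'}=\Phi(a^i),& \eta_{i'}=\gamma\xi_i,\ \ \eta_i=\xi_{i'}=\chi=0;\\
\text{(II)}& a^i=\bar a(\mu),& \xi_i=\xi_{i'}=\eta_{i'}=\chi=0;\\
\text{(III)}& & \eta_i=\xi_{i'}=\eta_{i'}=\chi=0;\\
\text{(IV)}& a^i=-\mathbf e,& \chi=\xi_i,\ \ \eta_i=\xi_{i'}=\eta_{i'}=0.
\end{array}$$

The three penalty functions use disjoint sets of weights. Let $C_j$ be the set of variables of $P_j$. Then $C_1\cap C_2=\emptyset$, and $C_0\cap C_i$ consists of $a^i,\xi_i,\eta_i$.

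To make each $C_j$ a clique of the csp graph itself, add to $P_j$ a large rational multiple of $(\sum_lr_l+\kappa e)^2$, formed from its own $e$ and $r$. Here the integer $\kappa$ is so large that every variable of $C_j$ has a positive coefficient inside the square. Every product of two variables of $C_j$ then has a positive coefficient in $P_j$. The added square vanishes at lifts, and Lemmas 3.1 and 3.2 remain true. We keep the name $P_j$.

Define
$$f_0=N(P_0+P_1+P_2)-\chi^2/8,$$
where $N$ is a large integer. Sections 5.3 and 5.5 each impose a lower bound on $N$ that is independent of $k$. The csp graph is chordal with maximal cliques $C_0,C_1,C_2$.

### 5.3 The dense relaxation

Smallness is now relative to $P=P_0+P_1+P_2$. Fix $i$ and write $\xi=\xi_i$, $\eta=\eta_i$.

Let $Y_+$ and $Y_-$ be the weight sums of the polytopes $\xi=\eta$ and $\xi=-\eta$ in $P_i$, and put $Z=Y_+-Y_-$. With the function $e$ of $P_i$, Lemma 3.1 shows that

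$$\begin{aligned}\varphi_1&=Z\xi-\eta=Y_+(\xi-\eta)-Y_-(\xi+\eta)+e\eta,\\ \varphi_2&=Z\eta-\xi=-Y_+(\xi-\eta)-Y_-(\xi+\eta)+e\xi\end{aligned}$$

are small.

On each polytope $\Pi_l$ of $P_0$, either $\eta$ or $\xi$ vanishes identically. Put $\epsilon_l=1$ if $\eta$ does and $\epsilon_l=-1$ otherwise, and let $X=\sum_l\epsilon_lY_l$. With the function $e$ of $P_0$, the polynomials

$$\varphi_3=X\xi-\xi=\sum_l(\epsilon_l-1)Y_l\xi+e\xi,\qquad\varphi_4=X\eta+\eta=\sum_l(\epsilon_l+1)Y_l\eta-e\eta$$

are also small. Expanding the identity $(Z\xi)(X\eta)=(Z\eta)(X\xi)$ gives

$$\xi^2+\eta^2=\eta(\varphi_4-\varphi_1)-\xi(\varphi_2+\varphi_3)+\varphi_1\varphi_4-\varphi_2\varphi_3\preceq\tfrac12(\xi^2+\eta^2)+cP .$$

Thus $\xi_1$ and $\xi_2$ are small.

On each $\Pi_l$, one of $\chi$, $\chi-\xi_1$, $\chi-\xi_2$ vanishes. By Lemma 3.1(c) and (S2), every $Y_l\chi$ is small. So is $\chi=\sum_lY_l\chi-e\chi$. Hence $f_0\succeq0$ for large $N$, and $f^{(k)}\succeq0$ for all $k$.

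The value 0 is attained by taking $\mu=\lambda$, any $a^1,a^2$, and $\xi_i=\eta_i=\chi=0$, and then lifting. This proves (a).

### 5.4 An exact sparse relaxation bounds the running time

Suppose that $\zeta_\omega^+(\mathcal C)=0$. By Section 2.1, $f^{(k)}=F_0+F_1+F_2$ with $F_j\in\mathcal N_\omega(C_j)$. Put $h_i=NP_i-F_i$ for $i=1,2$. Then

$$h_1+h_2=F_0-NP_0+\chi^2/8-12(\mu-\lambda)^2 .$$

The right side involves only $C_0$, and $C_1\cap C_2=\emptyset$. Hence $h_i$ depends only on $(a^i,\xi_i,\eta_i)$. Evaluating at lifts gives

$$h_i(a,y,\pm y)\le0\qquad(a\in A,\ |y|\le1), \tag{7}$$

$$h_1+h_2\ge\chi^2/8\quad\text{on each of the polytopes (I)–(IV), when }\mu=\lambda. \tag{8}$$

By (7), and by (8) for (III), we have $h_i(a,0,0)=0$ on $A$. Then (7) forces the terms linear in $(\xi,\eta)$ to vanish too. So

$$h_i(a,\xi,\eta)=\alpha_i(a)\xi^2+\theta_i(a)\xi\eta-\beta_i(a)\eta^2+(\text{terms of degree at least 3 in }\xi,\eta).$$

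We now compare second order terms. Adding the two cases of (7) gives $\alpha_i\le\beta_i$ on $A$. Inequality (8) gives, for the four systems in turn,

$$\begin{array}{ll}
\alpha_i(a)\ge\gamma^2\beta_{i'}(\Phi(a))&\text{if }a\in E\cap A\text{ and }\Phi(a)\in A,\\
\beta_i(a(0))\le0,&\\
\alpha_i\ge0&\text{on }A,\\
\alpha_i(-\mathbf e)\ge1/8.&
\end{array}$$

It follows that $\alpha_1$ and $\alpha_2$ vanish at $a(0)$. If both vanish at $a\in E\cap A$ and $\Phi(a)\in A$, then both vanish at $\Phi(a)$. Hence both vanish on $O$.

The univariate polynomial $y\mapsto\alpha_1(y\mathbf e)$ is nonnegative on $[-\frac32,\frac32]$ and nonzero at $-1$. It has a multiple root at $2^{-t}$ for every time $t$ of the run. The run therefore ends at some time $T$, and $\deg\alpha_1\ge2(T+1)$. Since $P_1$ is quadratic, $2\omega\ge\deg F_1\ge2T+4$. This proves (b).

### 5.5 A halting run gives a sparse certificate

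Suppose that $O$ is finite, and let $D(a)=\operatorname{dist}(a,O)$. Put $\pi(a)=\prod_{o\in O}\|a-o\|^2$. The quotient $D^2/\pi$ extends to a positive continuous function on $A$. By the Weierstrass theorem, some polynomial lies between $D^2/\pi$ and $2D^2/\pi$ on $A$. Multiplying it by $\pi$, we obtain a polynomial $u$ with

$$D^2\le u\le2D^2\le2R^2\quad\text{on }A,\qquad u\in\mathcal M. \tag{9}$$

Membership follows from (P), because $\pi$ is SOS. In (9) and in the next lemma, $\mathcal M$ refers to the displayed variables, ranging over $A$.

**Lemma 5.3.** *The following polynomials belong to $\mathcal M$:*

*(i) $u(a)-4\gamma^2u(b)+W(a,b)$ for every rule, where $W(a,b)=\operatorname{dist}(a,E)^2+\|b-\Phi(a)\|^2$;*

*(ii) $3\|a-a(0)\|^2-u(a)$;*

*(iii) $u(a)-\frac14+\|a+\mathbf e\|^2$.*

*Proof:* For (i), let $a,b\in A$ and let $o\in O$ be nearest to $a$. Both $\operatorname{dist}(o,E)$ and $\|b-\Phi(o)\|$ are at most $2D(a)+\sqrt W$.

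In the first case of (6), this gives $D(b)\le2D(a)+\sqrt W$. In the other two cases it gives $2D(a)+\sqrt W\ge\frac12$, while $D(b)\le R$. So in all cases $D(b)\le2R(2D(a)+\sqrt W)$. By (9) and the Cauchy–Schwarz inequality,

$$u(b)\le40R^2\,(u(a)+W).$$

Since $4\gamma^2=1/(64R^2)$, the polynomial in (i) is at least $\frac38(D(a)^2+W)$. Its zeros have the form $(o,\Phi(o))$ with $o\in O\cap E$ and $\Phi(o)\in A$. By (6), $\Phi(o)\in O$, so the zeros are finitely many interior points. Near such a zero the polynomial is at least $\frac38(\|a-o\|^2+\|b-\Phi(a)\|^2)$. Its Hessian matrix there is thus positive definite, and (H) applies.

The polynomial in (ii) is at least $\|a-a(0)\|^2$ on $A$, so (H) applies again. For (iii), we have $D(a)^2+\|a+\mathbf e\|^2\ge D(-\mathbf e)^2/2\ge\frac12$, and (P) applies. ∎

Define

$$h_i=u(a^i)(\xi_i^2-2\eta_i^2)\quad(i=1,2),\qquad h_0=h_1+h_2-\chi^2/8+12(\mu-\lambda)^2 .$$

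Then

$$f^{(k)}=(NP_0+h_0)+(NP_1-h_1)+(NP_2-h_2). \tag{10}$$

By (9), the $h_j$ are bounded on the box independently of $k$. We verify the other hypothesis of Lemma 3.2.

Consider a polytope of $P_j$, and let $\Lambda$ list its defining equations. Write $h\trianglerighteq h'$ if $h-h'+L\|\Lambda\|^2\in\mathcal M(C_j)$ for some $L$ independent of $k$. If $\ell$ is a component of $\Lambda$ and the polynomial $g$ is bounded on the box independently of $k$, then $g\ell^2\trianglerighteq0$ by (P). We use this fact, together with $u\in\mathcal M$ and the identity $2y^2+2\ell^2-(y+\ell)^2=(y-\ell)^2$.

For the polytopes $\xi_i=\pm\eta_i$ of $P_i$, these give $-h_i\trianglerighteq0$ at once. For the polytopes of $P_0$, they give the first relation in each line below. The remaining relations use parts (i), (ii) and (iii) of Lemma 5.3 in lines (I), (II) and (IV), respectively.

$$\begin{array}{ll}
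\text{(I)}&h_0\trianglerighteq\xi_i^2\big(u(a^i)-4\gamma^2u(a^{i'})\big)\trianglerighteq-\xi_i^2\,W(a^i,a^{i'})\trianglerighteq0,\\[2pt]
\text{(II)}&h_0\trianglerighteq12(\mu-\lambda)^2-2u(a^i)\eta_i^2\trianglerighteq12(\mu-\lambda)^2-6\|a^i-a(0)\|^2\trianglerighteq0,\\[2pt]
\text{(III)}&h_0\trianglerighteq u(a^i)\xi_i^2\trianglerighteq0,\\[2pt]
\text{(IV)}&h_0\trianglerighteq\xi_i^2\big(u(a^i)-\tfrac14\big)\trianglerighteq-\xi_i^2\|a^i+\mathbf e\|^2\trianglerighteq0 .
\end{array}$$

Line (II) also uses the constraint $1-\eta_i^2\ge0$, and the fact that $2\|a^i-\bar a(\mu)\|^2+2(\mu-\lambda)^2-\|a^i-a(0)\|^2$ is SOS.

By Lemma 3.2, the three terms of (10) lie in $\mathcal M(C_0)$, $\mathcal M(C_1)$ and $\mathcal M(C_2)$ once $N$ exceeds a constant independent of $k$. This proves (c) and completes the proof of Theorem 5.1. ∎

## 6 The maxcut problem

Write the maxcut problem as the minimization of $f=\sum_{\{i,j\}}c_{ij}s_is_j$, summed over the edges, subject to $s_i^2=1$. In this section, identities and nonnegativity are understood on the discrete cube.

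The relation $h\preceq h'$ now means that $h'-h$ is a sum of squares of quadratics there. The dense relaxation of order 2 is exact if $f\succeq\zeta^*$. We define $\zeta^+_\omega(\mathcal C)$ as before, with the cube in place of $B$.

**Theorem 6.1.** *Let $d$ and $k$ be integers with $1\le k\le d/10$. There is a graph with $O(2^kkd)$ nodes and rational edge weights of both signs, having a chordal extension with cliques of size at most $d+10$, such that:*

*(a) The dense relaxation of order 2 is exact.*

*(b) $\zeta_\omega^+(\mathcal C)<\zeta^*$ for every $\omega\le d/8$, both when $\mathcal C$ consists of the maximal cliques of that extension and when it is any family of blocks with fewer than $2^k$ nodes each.*

*The same holds for an unweighted graph with $O(4^kkd^3)$ nodes.*

The sparse relaxation on these cliques is exact at order $d+10$ for any weights. Indeed, dynamic programming writes $f-\zeta^*$ as a sum of nonnegative functions on the cliques, and each is the square of a multilinear polynomial (see [20]). The order in (b) is therefore optimal up to a constant factor.

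### 6.1 Construction

Choose a $k\times d$ matrix $H$ over $\mathbb F_2$ such that every nontrivial combination of its rows has more than $d/4$ nonzero entries. A random matrix fails with probability at most $2^k2^{-0.18d}<1$, so $H$ exists.

We first use 0-1 variables. Take $z_1,\dots,z_d$ and, for each $\sigma\in\mathbb F_2^k$, a group of further variables. Group $\sigma$ contains a variable $y_\sigma$ and, for each row $\rho$ of $H$, the variables of the following network.

The nodes are $(t,q)$ with $0\le t\le d$ and $q\in\mathbb F_2$. For $1\le t\le d$ and $b\in\{0,1\}$, an arc with label $b$ and variable $x_{tqb}$ leads from $(t-1,q)$ to $(t,q+bH_{\rho t})$. Node $(t,q)$ has a variable $v_{tq}$, except that at the two ends we substitute

$$v_{00}=v_{d,\sigma_\rho}=y_\sigma,\qquad v_{01}=v_{d,1+\sigma_\rho}=0 .$$

The two arcs leaving a node have different labels, and so do the two arcs entering a node. Let $P_\sigma$ be the sum of the following terms over the $k$ networks of the group:

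- $(v-x_0-x_1)^2$, for every node value $v$ and for each of its pairs $x_0,x_1$ of leaving or entering arcs;
- $x_{tq0}\,z_t$ and $x_{tq1}(1-z_t)$, for all $t$ and $q$.

Each term is a square on the cube. We have $P_\sigma=0$ when the whole group is zero. If $Hz=\sigma$, we also have $P_\sigma=0$ when $y_\sigma=1$ and the other variables of the group indicate the paths from $(0,0)$ labelled by $z$. With $p=2^k$, put

$$f=\sum_\sigma P_\sigma+\delta\Big(1-\sum_\sigma y_\sigma\Big).$$

### 6.2 The dense relaxation

Let $\sigma\ne\sigma'$, and consider their two networks for a row in which they differ. Primes refer to $\sigma'$. Smallness is relative to $P=P_\sigma+P_{\sigma'}$, and the constants $c$ are absolute.

Take a node value $v$ and one of its pairs of arcs $x_0,x_1$, indexed by their labels and lying in layer $t$. The quadratic $x_0z_t+x_1'(1-z_t)-x_0x_1'$ takes only the values 0 and 1, so it is a square. Hence $(x_0x_1')^2=x_0x_1'\preceq P$. Thus $x_0x_1'$ is small, and likewise $x_1x_0'$.

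Put $S=x_0x_0'+x_1x_1'$. Then

$$vv'-S=x_0x_1'+x_1x_0'+(v-x_0-x_1)v'+(x_0+x_1)(v'-x_0'-x_1')$$

is small, because $\ell^2-(\ell x)^2=(\ell(1-x))^2$ for an affine $\ell$ and a 0-1 variable $x$. Also $(vv')^2=vv'$ and $S^2=S+2(x_0x_1')(x_1x_0')$. Using $(g+\varphi)^2\preceq(1+\frac1d)g^2+(1+d)\varphi^2$, we obtain

$$vv'\preceq\Big(1+\frac1d\Big)S+cdP,\qquad S\preceq\Big(1+\frac1d\Big)vv'+cdP .$$

Let $V_t=\sum_qv_{tq}v'_{tq}$. Apply the first inequality to the arcs leaving the nodes $(t-1,q)$, and the second to the arcs entering the nodes $(t,q)$. These are the same four arcs, so

$$V_{t-1}\preceq\Big(1+\frac1d\Big)^2V_t+cdP .$$

Since $V_0=y_\sigma y_{\sigma'}$ and $V_d=0$, iteration gives $y_\sigma y_{\sigma'}\preceq c_2d^2(P_\sigma+P_{\sigma'})$ for an absolute integer $c_2$. Set $\delta=1/(2c_2d^2p)$. Then

$$f=\delta\Big(1-\sum_\sigma y_\sigma\Big)^2+\sum_\sigma P_\sigma-\delta\sum_{\sigma\ne\sigma'}y_\sigma y_{\sigma'}\succeq0 .$$

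For every $z$, the value 0 is attained by switching on the group $\sigma=Hz$ and setting the other groups to zero. So $\zeta^*=0$ and the dense relaxation is exact.

### 6.3 The sparse relaxations

Suppose that no block meets all $p$ groups and that $\omega\le d/8$. As in Section 4.3, a certificate for a lower bound $-\varepsilon$ can be written as $f+\varepsilon=\sum_\sigma G_\sigma$. Here $G_\sigma$ is nonnegative, has degree at most $d/4$, and does not involve group $\sigma$.

Let $G_\sigma(z,0)$ be its value when all groups are zero. If $Hz=\sigma$, this is also its value at a zero of $f$, so $G_\sigma(z,0)\le\varepsilon$.

The function $G_\sigma(z,0)$ is a combination of characters $(-1)^{a^Tz}$ in which $a$ has at most $d/4$ nonzero entries. No such $a\ne0$ lies in the row space of $H$. Its character therefore has mean zero on $\{z:Hz=\sigma\}$, as it does on the whole cube. Thus the mean of $G_\sigma(z,0)$ over all $z$ is at most $\varepsilon$. Since $f(z,0)=\delta$, we get $\delta+\varepsilon\le p\varepsilon$, and hence

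$$\zeta^*-\zeta_\omega^+(\mathcal C)\ge\delta/(p-1).$$

### 6.4 Conversion to graphs

Replace each 0-1 variable by $(1-s_0s_i)/2$, with one additional node $s_0$. Quadratics remain quadratics on the cube, so the dense certificate carries over. Up to a constant, $f$ becomes a weighted maxcut objective. The lower bound carries over by setting $s_0=1$.

Consider the sets consisting of $s_0$, all $z_t$, one $y_\sigma$, and the at most eight arc and node variables of one layer of one of its networks. They are the bags of a tree decomposition. Each has at most $d+10$ nodes and meets only one group. This proves the weighted case.

For the unweighted case, multiply $f$ by $4/\delta$. The weights $c_{ij}$ become integers whose absolute values sum to $O(p^2kd^3)$. Replace each edge by $|c_{ij}|$ new paths, of length 2 if $c_{ij}<0$ and of length 3 if $c_{ij}>0$.

For signs $s,s',s''$, the quadratic $1+ss'+ss''+s's''$ takes only the values 0 and 4, so it is a square. Applying this once for a path of length 2, and twice for a path of length 3, gives

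$$s_it+ts_j\succeq-1-s_is_j,\qquad s_it+tt'+t's_j\succeq-2+s_is_j .$$

Equality holds for $t=-s_i$ and $t'=s_i$. Hence the dense relaxation of order 2 stays exact. Making this substitution in a sparse certificate increases neither degrees nor block sizes, so the lower bound persists. Each new path adds a bag of at most four nodes, which meets at most one group after the substitution. This completes the proof of Theorem 6.1. ∎

## 7 Concluding discussions

The equivalence at order 1 proved in [21] rests on splitting a sparse positive semidefinite matrix along cliques. Theorem 4.1 shows that a certificate of order 2 may admit no splitting into terms with $o(n)$ variables, in any degree. Theorem 5.1 shows that the existence of a splitting along given cliques is undecidable. For binary variables a splitting along the cliques always exists, and Theorem 6.1 shows that it may need, up to a constant factor, the degree of plain enumeration within the cliques.

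These are worst case results, and they are consistent with the good numerical experience in [21]. The gaps we guarantee in Sections 4 and 6 are small, and for the natural cliques the gap must decay with the order [8]. We have not treated reformulations with new variables or certificates with denominators.

Two questions remain. Section 5 needs two separating polynomials with different arguments, and we do not know whether exactness is decidable for box constrained QOPs with two cliques. It would also be useful to prove that the sparse and dense bounds of order 2 are close on random banded maxcut problems like those tested in [21].
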